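# A short proof of the limit law of the magnetization for the perceptron model with few outputs

Claude

*Autonomous unpublished manuscript*

*Une preuve courte de la loi limite de la magnétisation pour le perceptron à faible proportion de sorties*

**Abstract:** Consider the perceptron with $N$ Ising spins, Gaussian weights, a bounded output function $u$ and $\alpha N$ outputs, where $\alpha$ is small enough in terms of $\sup|u|$. Under growth conditions on the derivatives of $u$, Márquez-Carreras, Rovira and Tindel showed that any fixed number of magnetizations $\langle\sigma_i\rangle$ are close in $L^2$ to $\tanh(r^{1/2}z_i)$, with $r$ a constant and the $z_i$ independent standard Gaussian variables. We give a short, self-contained proof, based on the Gaussian Poincaré inequality, which does not use the concentration of the overlap. It recovers their mean square error $N^{-1/2}$, improves it to $N^{-1}$ when $r$ is bounded away from zero, and extends to bounded Borel functions $u$.

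**Résumé:** Nous donnons une preuve courte et autonome du théorème de Márquez-Carreras, Rovira et Tindel sur les magnétisations du perceptron à poids gaussiens, lorsque $u$ est bornée et que la proportion de sorties est assez petite en fonction de $\sup|u|$. L'erreur quadratique moyenne est $O(N^{-1/2})$, et $O(N^{-1})$ si le paramètre $r$ reste éloigné de zéro.

**Keywords:** spin glasses, perceptron model, cavity method, Poincaré inequality.

## 1 Introduction

A perceptron turns an input $\sigma\in\Sigma_N=\{-1,1\}^N$ into $M$ outputs, each obtained by applying a function $u$ to a weighted sum of the coordinates of $\sigma$ (see [6] for the background in neural computation). When the weights are random, questions about the capacity of this device lead to the Gibbs measure on $\Sigma_N$ proportional to $\exp(-H_{N,M}(\sigma))$, where

$$-H_{N,M}(\sigma)=\sum_{k\le M}u(S_k),\qquad S_k=N^{-1/2}\sum_{i\le N}g_{i,k}\sigma_i, \tag{1}$$

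and the $g_{i,k}$ are independent standard Gaussian variables. We write $\langle\cdot\rangle$ for the Gibbs average and $\mathbf E$ for the expectation, and we set $\alpha=M/N$ with $M\ge1$. Both $u$ and $\alpha$ may depend on $N$.

For small $\alpha$, the model is governed by the replica symmetric equations

$$q=\mathbf E\left[\tanh^2(r^{1/2}Z)\right],\qquad r=\alpha\,\mathbf E\left[\Lambda^2\big(q^{1/2}Z,(1-q)^{1/2}\big)\right], \tag{2}$$

where $Z,\xi$ are standard Gaussian variables and

$$\Lambda(y,t)=\frac{\mathbf E[\xi\, e^{u(y+t\xi)}]}{t\,\mathbf E[e^{u(y+t\xi)}]}.$$

Márquez-Carreras, Rovira and Tindel [7] identified the limit of the magnetizations in terms of $r$, and expressed the hope that an easier proof would be found. The purpose of this paper is to give one.

**Theorem 1.1** *There are universal constants $L,c_3>0$ with the following property. Suppose that*

**(H1)** *$|u|\le D$ and $L\alpha e^{LD}\le1$;*

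**(H2)** *$u$ is of class $C^2$, and $|u^{(l)}|\le L^*e^{L^*D}e^{c_3N}$ for $l=1,2$ and some constant $L^*$.*

*Then (2) has a unique solution $(q,r)\in[0,1)\times[0,\infty)$. Moreover, for $1\le m\le N$, there are independent standard Gaussian variables $z_1,\dots,z_m$, which are functions of the $g_{i,k}$, such that*

$$\sum_{i\le m}\mathbf E\left[\left(\langle\sigma_i\rangle-\tanh(r^{1/2}z_i)\right)^2\right]\le\frac{\kappa_m}{\max(N^{1/2},\,rN)}, \tag{3}$$

*where $\kappa_m$ depends only on $m$, $D$ and $L^*$.*

This contains [7, Theorem 1.1], where twelve derivatives are controlled and the bound is $\kappa_mN^{-1/2}$. (In our copy of [7], the condition in (H1) is printed without the factor $\alpha$. No large $L$ would then satisfy it, so we have restored that factor.) When $r$ is bounded away from zero, (3) gives the rate $N^{-1}$ expected in [7]. We do not claim that rate uniformly as $r\to0$. A separate smoothing argument covers step functions as well:

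**Corollary 1.2** *The conclusions of Theorem 1.1 hold for every Borel function $u$ satisfying (H1), with $\kappa_m$ depending only on $m$ and $D$.*

The proof in [7] starts from Talagrand's concentration of the overlap [9, Chapter 3], extends it to replicas drawn from different Gibbs measures, and tracks cancellations along two nested Gaussian paths. None of these steps is needed here. We study a single quantity, the Hessian of the free energy with respect to shifts of the fields $S_k$, and make two observations.

1. If this Hessian is small, the Poincaré inequality, used twice, shows that the free energy is nearly affine in the weights attached to a few spins. These spins then see independent Gaussian fields, and their covariances are small.
2. Removing two outputs bounds the Hessian by the covariances of the spins, with a gain of a factor $\alpha$.

Together these estimates form a contraction, which shows that the Hessian is indeed small. The same two lemmas then identify the variance of the fields.

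Several ingredients have precedents. The closest in strategy is the work of Adhikari, Brennecke, von Soosten and Yau [1] on the SK model. They first bound correlations by an induction on pinned spins, using Itô calculus, and identify the order parameter afterwards. Iterating the Poincaré inequality is the idea behind second order Poincaré inequalities [3]. Proposition 4.1 is a form of the Gaussian projection principle [4], which Wee and Tatikonda [10] applied to the marginals of the perceptron with overlap concentration as an input. In our version the error involves only the covariance matrix, and this is what closes the induction. From [9] we borrow the observation in Lemma 2.2, its use to integrate derivatives of $u$ away, and the normalization defining $z_i$. See also [8] for an approach without interpolation to the marginals of the SK model, and [2] for the free energy with nonsmooth $u$ and small $\alpha$.

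Section 2 sets up the notation. Section 3 states the Hessian bound (Proposition 3.1) and proves the first observation. Section 4 contains the Gaussian approximation behind the second one. Proposition 3.1, Theorem 1.1 and Corollary 1.2 are proved in Sections 5, 6 and 7.

Throughout, $K$ denotes a quantity $ce^{cD}$ with $c$ universal, and $\kappa$ a constant depending only on $D$ and $L^*$. Their values may vary between occurrences. Finitely many $K$ appear, so by choosing $L$ large we may assume that $K\alpha\le1/4$ for each of them, and also that $\alpha\le1/200$ and $\alpha D\le10^{-5}$. We take $c_3=10^{-5}$. The $L^2$ norm of a random variable is $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm of a vector or the Hilbert–Schmidt norm of a matrix.

## 2 Preliminary results

We begin with the system (2). Set $U=e^u$. For a bounded function $f$ and $s\in[0,1]$, write

$$\bar f(y,s)=\mathbf E\left[f\big(y+(1-s)^{1/2}\xi\big)\right].$$

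For $s<1$ and $t\ge 0$, define

$$\lambda(y,s)=\Lambda\big(y,(1-s)^{1/2}\big)=\frac{\partial_y\bar U(y,s)}{\bar U(y,s)},\qquad \varphi(s)=\mathbf E\left[\lambda^2(s^{1/2}Z,s)\right],\qquad\psi(t)=\mathbf E\left[\tanh^2(t^{1/2}Z)\right].$$

Then (2) reads $q=\psi(r)$, $r=\alpha\varphi(q)$.

**Lemma 2.1** *Let $u$ be a Borel function satisfying (H1). On $\mathbb R\times[0,1/2]$, the derivatives of $\bar U$ of order at most 3 are bounded by $K$. Furthermore,*

$$\varphi+|\varphi'|\le K\ \text{ on }[0,1/2],\qquad|\psi'|\le1\ \text{ on }[0,\infty). \tag{4}$$

*The system (2) has a unique solution, and $q\le r\le1/2$.*

**Proof:** The first claim follows by differentiating the Gaussian kernel. Gaussian integration by parts gives

$$\varphi'(s)=\mathbf E\left[\big(\partial_s+\tfrac12\partial_y^2\big)(\lambda^2)(s^{1/2}Z,s)\right],\qquad\psi'(t)=\tfrac12\mathbf E\left[(\tanh^2)''(t^{1/2}Z)\right].$$

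Since $\bar U\ge e^{-D}$ and $|(\tanh^2)''|\le2$, we get (4). In particular $\psi(t)\le t$, and $s\mapsto\psi(\alpha\varphi(s))$ is a contraction of $[0,1/2]$.

It remains to show that every solution has $r\le1/2$. Restricting to $|Z|\le(1+r^{1/2})^{-1}$, we find $1-q=\mathbf E[\cosh^{-2}(r^{1/2}Z)]\ge c/(1+r^{1/2})$ with $c>0$ universal. Hence $r\le\alpha e^{2D}/(1-q)\le(1+r^{1/2})/4$, which forces $r\le1/2$. □

If $N$ is bounded in terms of $m$, then (3) holds with $z_i=g_{i,1}$ and $\kappa_m$ large. So we assume from now on that $N\ge200m$ and that $N$ exceeds a large universal constant.

We now introduce the systems on which the induction runs. A pair of nonnegative integers $(j,n)$ is *admissible* if $n\le M$ and $j+n\le N/100$. In particular, $(m,M)$ is admissible. Let $\langle\cdot\rangle_{j,n}$ be the Gibbs average with weights $\prod_{k\le n}U(S_k)$ on the configurations with $\sigma_1=\dots=\sigma_j=1$, so that $\langle\cdot\rangle=\langle\cdot\rangle_{0,M}$.

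Write $x=N^{-1/2}\sigma$ and $g_k=(g_{i,k})_{i\le N}$. Then $|x|=1$ and $S_k=g_k\cdot x$. Let $b=b_{j,n}$ and $C=C_{j,n}$ be the mean and the covariance matrix of $x$ under $\langle\cdot\rangle_{j,n}$, and put $\dot x=x-b$. With superscripts denoting independent replicas,

$$\langle(\dot x^1\cdot\dot x^2)^2\rangle_{j,n}=|C|^2,\qquad\langle(b\cdot\dot x)^2\rangle_{j,n}\le|C|\le\operatorname{tr}C\le1. \tag{5}$$

**Lemma 2.2** *For admissible $(j,n)$ and every value of the disorder,*

$$\left\langle\mathbf 1_{\{|x^1\cdot x^2|>1/20\}}\right\rangle_{j,n}\le2e^{-N/2000},\qquad|b_{j,n}|\le1/4.$$

**Proof:** The pinned spins contribute at most $1/100$ to $x^1\cdot x^2$. If the other spins are uniform, Hoeffding's inequality shows that their contribution exceeds $1/25$ in absolute value with probability at most $2e^{-N/1250}$. The law of two replicas has density at most $e^{4DM}$ with respect to this uniform law, which gives the first bound. The second follows from $|b|^2=\langle x^1\cdot x^2\rangle_{j,n}\le1/20+2e^{-N/2000}$. □

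Finally, we recall the Gaussian Poincaré inequality. If $Y$ has law $\mathcal N(0,\ell\,\mathrm{Id}_n)$ and $f$ is a $C^1$ function with bounded gradient, then

$$\operatorname{Var}f(Y)\le\ell\,\mathbf E\left[|\nabla f(Y)|^2\right]. \tag{6}$$

## 3 Linearization of the free energy

In Sections 3 to 6 we assume (H1) and (H2). For $y\in\mathbb R^n$, consider the free energy with shifted fields,

$$F_{j,n}(y)=\log\sum_{\sigma:\ \sigma_1=\dots=\sigma_j=1}\ \prod_{k\le n}U(S_k+y_k).$$

The empirical counterparts of $q$ and $r$ are

$$\hat q_{j,n}=|b_{j,n}|^2=\frac1N\sum_{i\le N}\langle\sigma_i\rangle_{j,n}^2,\qquad\hat r_{j,n}=\frac1N|\nabla F_{j,n}(0)|^2=\frac1N\sum_{k\le n}\langle u'(S_k)\rangle_{j,n}^2.$$

All our errors will be measured by

$$\eta_{j,n}=\mathbf E\left[|C_{j,n}|^2\right],\qquad h_{j,n}=\frac1{N^2}\mathbf E\left[|\nabla^2F_{j,n}(0)|^2\right].$$

For $n=0$ we have $\hat r_{j,0}=h_{j,0}=0$. The main intermediate result is the following.

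**Proposition 3.1** *For every admissible pair, $h_{j,n}\le\kappa/N$.*

The next lemma explains why this is the quantity to bound. In a system with $n$ outputs, let $\gamma_i=(g_{i,k})_{k\le n}$ be the vector of weights attached to spin $i$.

**Lemma 3.2** *Let $\ell\ge1$, let $(j+\ell,n)$ be admissible, and set $I=\{j+1,\dots,j+\ell\}$. There is a random vector $a\in\mathbb R^n$, depending only on $(\gamma_i)_{i\notin I}$, such that for every $J\subset I$,*

$$\Big\|\Big\langle\prod_{i\in J}\sigma_i\Big\rangle_{j,n}-\prod_{i\in J}\tanh(a\cdot\gamma_i)\Big\|^2\le2^{\ell+4}\ell^2\,h_{j+\ell,n}, \tag{7}$$

*and*

$$\big\|\,|a|-\hat r_{j+\ell,n}^{1/2}\big\|^2\le\ell\,h_{j+\ell,n}. \tag{8}$$

**Proof:** For $\varepsilon\in\{-1,1\}^I$, set $Y_\varepsilon=\sum_{i\in I}\varepsilon_i\gamma_i$, and let $Y=Y_{(1,\dots,1)}$. Each $Y_\varepsilon$ has law $\mathcal N(0,\ell\,\mathrm{Id}_n)$. Define

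$$\Phi(y)=F_{j+\ell,n}\big(N^{-1/2}(y-Y)\big).$$

Subtracting $Y$ cancels the contribution of the spins of $I$ to the fields, so the function $\Phi$ depends only on $(\gamma_i)_{i\notin I}$. Under $\langle\cdot\rangle_{j,n}$, the probability that $(\sigma_i)_{i\in I}=\varepsilon$ is proportional to $\exp\Phi(Y_\varepsilon)$.

Let $\mathbf E_I$ denote integration in $(\gamma_i)_{i\in I}$, and put $a_0=\mathbf E_I[\Phi(Y)]$ and $a=\mathbf E_I[\nabla\Phi(Y)]$. Conditionally on the other weights, apply (6) first to $\Phi(y)-a\cdot y$, and then to each $\partial_k\Phi$. This gives

$$\mathbf E\left[(\Phi(Y)-a_0-a\cdot Y)^2\right]\le\ell\,\mathbf E\left[|\nabla\Phi(Y)-a|^2\right]\le\ell^2\,\mathbf E\left[|\nabla^2\Phi(Y)|^2\right]=\ell^2h_{j+\ell,n}. \tag{9}$$

Since $|\nabla\Phi(Y)|^2=\hat r_{j+\ell,n}$, the second inequality implies (8).

The left side of (9) is unchanged if $Y$ is replaced by $Y_\varepsilon$. Hence $\Delta=\max_\varepsilon|\Phi(Y_\varepsilon)-a_0-a\cdot Y_\varepsilon|$ satisfies $\|\Delta\|^2\le2^\ell\ell^2h_{j+\ell,n}$.

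Let $P$ and $Q$ be the probabilities on $\{-1,1\}^I$ proportional to $\exp\Phi(Y_\varepsilon)$ and $\exp(a\cdot Y_\varepsilon)$. Then $P\ge e^{-2\Delta}Q$, so the two means of a function bounded by 1 differ by at most $2(1-e^{-2\Delta})\le4\Delta$. Under $Q$, the $\varepsilon_i$ are independent with means $\tanh(a\cdot\gamma_i)$. This proves (7). □

Take $\ell=2$. Using (7) for the three nonempty sets $J$, we see that the covariance of $\sigma_{j+1}$ and $\sigma_{j+2}$ has second moment at most $Kh_{j+2,n}$. The free spins are exchangeable, the pinned ones have zero covariances, and the diagonal contributes at most $1/N$ to $|C_{j,n}|^2$. Therefore, whenever $(j+2,n)$ is admissible,

$$\eta_{j,n}\le\frac1N+Kh_{j+2,n}. \tag{10}$$

## 4 A Gaussian approximation

To bound $h$ in terms of $\eta$, we show that the fields of two new outputs are nearly independent and Gaussian under the Gibbs measure. In this section the admissible pair $(j,n)$ and the disorder are fixed, and we drop the subscripts.

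**Proposition 4.1** *Let $\theta_1,\theta_2$ be independent standard Gaussian vectors of $\mathbb R^N$, and let $f_1,f_2\in\{1,U,U',U''\}$. For $|v|\le1$, set*

$$W(v)=\bar f_1(\theta_1\cdot v,|v|^2)\,\bar f_2(\theta_2\cdot v,|v|^2),$$

*so that $W(x)=f_1(\theta_1\cdot x)f_2(\theta_2\cdot x)$. Then, for $p\in\{2,4\}$,*

$$\mathbf E_\theta\left[\big(\langle W(x)\rangle-W(b)\big)^p\right]\le K|C|^2+\frac\kappa N.$$

**Proof:** *Step 1: an exact formula.* Let $(X_1,\dots,X_p)$ be a centered Gaussian vector with unit variances and correlations $R=(R_{ll'})_{l<l'}$. Define

$$\Gamma(R)=\mathbf E\Big[\prod_{l\le p}f_1(X_l)\Big]\,\mathbf E\Big[\prod_{l\le p}f_2(X_l)\Big].$$

Take $v^1,\dots,v^p$ in the unit ball and independent standard Gaussian variables $\xi_l$. The variables $\theta_1\cdot v^l+(1-|v^l|^2)^{1/2}\xi_l$ have unit variances and correlations $v^l\cdot v^{l'}$. Hence $\mathbf E_\theta[\prod_lW(v^l)]=\Gamma((v^l\cdot v^{l'})_{l<l'})$. For $s\in[0,1]^p$, put

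$$R_{ll'}(s)=(b+s_l\dot x^l)\cdot(b+s_{l'}\dot x^{l'}).$$

Expanding the power with $p$ replicas, we obtain

$$\mathbf E_\theta\left[\big(\langle W(x)\rangle-W(b)\big)^p\right]=\sum_{s\in\{0,1\}^p}(-1)^{s_1+\dots+s_p}\langle\Gamma(R(s))\rangle. \tag{11}$$

*Step 2: a cutoff.* On the cube $\max|R_{ll'}|\le3/10$, the covariance matrix of $(X_l)$ has its eigenvalues in $[1/10,19/10]$. On that cube, integrate by parts in the definition of $\Gamma$ to move all derivatives from $U$ to the Gaussian density. Since $U\le e^D$, differentiating the density in $R$ shows that $\Gamma$ and its derivatives of order at most 4 are bounded there by $K$.

Multiplying by a fixed smooth cutoff, we get a function $G$, defined for all $R$, which satisfies the same bounds and equals $\Gamma$ when $\max|R_{ll'}|\le1/4$.

For $s\in\{0,1\}^p$, each $R_{ll'}(s)$ is of the form $|b|^2$, $b\cdot x^l$ or $x^l\cdot x^{l'}$. By Lemma 2.2, $G(R(s))=\Gamma(R(s))$ outside a set of replicas of mass at most $12e^{-N/2000}$. By (H2), $|\Gamma|\le\kappa e^{16c_3N}$ everywhere. Since $16c_3<1/2000$, replacing $\Gamma$ by $G$ in (11) costs at most $\kappa/N$.

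*Step 3: Taylor's formula.* If $p=4$, fix $s_3,s_4\in\{0,1\}$. Let $T(s_1,s_2)=\langle G(R(s))\rangle$, and write $\partial_l$ for $\partial/\partial s_l$. At $s_1=0$, the array $R(s)$ does not involve $x^1$, while $\partial_1R(s)$ is linear in the centered vector $\dot x^1$. Thus $\partial_1T(0,s_2)=0$, and likewise $\partial_2T(s_1,0)=0$. Taylor's formula in each variable yields

$$T(1,1)-T(1,0)-T(0,1)+T(0,0)=\int_0^1\!\!\int_0^1(1-s_1)(1-s_2)\,\partial_1^2\partial_2^2T\,ds_1\,ds_2.$$

Since $R$ is affine in each $s_l$,

$$\partial_1^2\partial_2^2\,G(R)=G^{(4)}[\partial_1R,\partial_1R,\partial_2R,\partial_2R]+4G^{(3)}[\partial_1R,\partial_2R,\partial_1\partial_2R]+2G^{(2)}[\partial_1\partial_2R,\partial_1\partial_2R].$$

Set $A_l=|b\cdot\dot x^l|$ and $B=\max_{l\ne l'}|\dot x^l\cdot\dot x^{l'}|$, all of which are at most 4. The entries of $\partial_lR$ are bounded by $A_l+B$, and those of $\partial_1\partial_2R$ by $B$. Consequently,

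$$|\partial_1^2\partial_2^2\,G(R)|\le K\big((A_1+B)(A_2+B)+B\big)^2\le K(A_1^2A_2^2+B^2).$$

By (5), $\langle A_1^2A_2^2\rangle=\langle A_1^2\rangle^2\le|C|^2$ and $\langle B^2\rangle\le6|C|^2$. So the double difference of $T$ is at most $K|C|^2$ in absolute value. Summing over $s_3,s_4$ when $p=4$ completes the proof. □

## 5 Proof of Proposition 3.1

We apply Proposition 4.1 to the last two outputs.

**Lemma 5.1** *Let $(j,n)$ be admissible with $n\ge2$, and set $\lambda_n=\lambda(g_n\cdot b_{j,n-2},\hat q_{j,n-2})$. Then*

$$h_{j,n}\le\frac\kappa N+K\alpha^2\eta_{j,n-2}, \tag{12}$$

$$\big\|\langle u'(S_n)\rangle_{j,n}^2-\lambda_n^2\big\|^2\le\frac\kappa N+K\eta_{j,n-2}. \tag{13}$$

*For admissible pairs with $n\le1$, we have*

$$h_{j,n}+\|\hat r_{j,n}\|\le\kappa/N. \tag{14}$$

**Proof:** Write $b=b_{j,n-2}$. For nonnegative integers $l,l'$ with $l+l'\le2$, set

$$w_{ll'}=\big\langle U^{(l)}(S_n)\,U^{(l')}(S_{n-1})\big\rangle_{j,n-2},\qquad\bar w_{ll'}=\partial_y^l\bar U(g_n\cdot b,|b|^2)\ \partial_y^{l'}\bar U(g_{n-1}\cdot b,|b|^2).$$

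Let $\delta=\max|w_{ll'}-\bar w_{ll'}|$. Since $g_n$ and $g_{n-1}$ are independent of $\langle\cdot\rangle_{j,n-2}$, Proposition 4.1 gives

$$\mathbf E[\delta^2+\delta^4]\le K\eta_{j,n-2}+\kappa/N. \tag{15}$$

Both $w_{00}$ and $\bar w_{00}$ are at least $e^{-2D}$, and $|\bar w_{ll'}|\le K$ by Lemmas 2.1 and 2.2. Thus each ratio $w_{ll'}/w_{00}$ is within $K\delta$ of $\bar w_{ll'}/\bar w_{00}$. The derivatives of $F=F_{j,n}$ at $0$ are

$$\partial_nF=\frac{w_{10}}{w_{00}},\qquad\partial_n^2F=\frac{w_{20}}{w_{00}}-\frac{w_{10}^2}{w_{00}^2},\qquad\partial_n\partial_{n-1}F=\frac{w_{11}}{w_{00}}-\frac{w_{10}w_{01}}{w_{00}^2}.$$

When $w$ is replaced by $\bar w$, the first expression becomes $\lambda_n$ and the second is bounded by $K$. The third vanishes, because $\bar w_{ll'}$ is a product. It follows that

$$|(\partial_nF)^2-\lambda_n^2|+|\partial_n\partial_{n-1}F|\le K(\delta+\delta^2),\qquad(\partial_nF)^2+|\partial_n^2F|\le K(1+\delta^2).$$

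Together with (15), the first bound gives (13). By symmetry between the outputs, and since $\eta_{j,n-2}\le1$,

$$N^2h_{j,n}\le n\kappa+n^2\big(K\eta_{j,n-2}+\kappa/N\big),$$

which gives (12).

For $n=1$, remove the single output and take $f_2=1$ in Proposition 4.1. The same computation bounds $\|(\partial_1F)^2\|$ and $\|\partial_1^2F\|$ by $\kappa$, which gives (14). The case $n=0$ is trivial. □

**Proof of Proposition 3.1:** If $(j,n)$ is admissible and $n\ge2$, then $(j+2,n-2)$ is admissible. By (12), (10) and (H1),

$$h_{j,n}\le\frac{\kappa_0}N+\frac12h_{j+2,n-2},$$

where $\kappa_0$ depends only on $D$ and $L^*$. By (14), we may also assume that $h_{j,n}\le\kappa_0/N$ for $n\le1$. Induction on $n$ gives $h_{j,n}\le2\kappa_0/N$. □

Returning to (10), we also get, for admissible $(j,n)$ with $n\ge2$,

$$\eta_{j,n-2}\le\kappa/N. \tag{16}$$

## 6 Proof of Theorem 1.1

Lemma 3.2 and Proposition 3.1 already give conditionally Gaussian fields with variance $|a|^2$. To identify this variance, we use an elementary averaging lemma in the spirit of the Efron–Stein inequality [5].

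**Lemma 6.1** *Let $n\ge2$, let $\omega_0,\dots,\omega_n$ be independent random elements, and let $X_1,\dots,X_n,Y$ be square integrable functions of them. Assume that the law of $(\omega_0,(\omega_i,X_i)_{1\le i\le n})$ is invariant under permutations of the pairs, and that $Y$ does not involve $\omega_2$. Write $\mathbf E_i$ for integration in $\omega_i$. Then, for every real $t$,*

$$\Big\|\frac1n\sum_{i\le n}X_i-t\Big\|\le\frac{\|X_1\|}{n^{1/2}}+2\|X_1-Y\|+\|\mathbf E_1Y-t\|.$$

**Proof:** The operators $\Pi_i=\mathrm{Id}-\mathbf E_i$ are commuting orthogonal projections, and $\Pi_2Y=0$. By the Cauchy–Schwarz inequality and symmetry,

$$\mathbf E[(\Pi_1X_1)(\Pi_2X_2)]=\mathbf E[(\Pi_2X_1)(\Pi_1X_2)]\le\|\Pi_2X_1\|^2\le\|X_1-Y\|^2.$$

Hence $\|n^{-1}\sum_i\Pi_iX_i\|^2\le n^{-1}\|X_1\|^2+\|X_1-Y\|^2$. For the remaining part,

$$\Big\|\frac1n\sum_{i\le n}\mathbf E_iX_i-t\Big\|\le\|\mathbf E_1X_1-t\|\le\|X_1-Y\|+\|\mathbf E_1Y-t\|.$$

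The triangle inequality finishes the proof. □

**Proof of Theorem 1.1:** In the first two steps, $(j,n)$ is admissible and $n\ge2$.

*Step 1: averaging over the outputs.* Apply Lemma 6.1 to the vectors $g_k$, with $X_k=\langle u'(S_k)\rangle_{j,n}^2$, $Y=\lambda_n^2$ and $t=\varphi(q)$. The indices $n$ and $n-1$ play the roles of 1 and 2.

We have $Y\le K$, and $\|X_n-Y\|\le\kappa N^{-1/2}$ by (13) and (16). The integral of $Y$ in $g_n$ is $\varphi(\hat q_{j,n-2})$. Multiply the resulting bound by $n/N\le\alpha$, and use (4) and $r=\alpha\varphi(q)$. This gives

$$\|\hat r_{j,n}-r\|\le\frac\kappa{N^{1/2}}+K\frac{M-n}N+K\alpha\,\|\hat q_{j,n-2}-q\|. \tag{17}$$

*Step 2: averaging over the spins.* Let $a$ be given by Lemma 3.2 for the system $(j,n-2)$ and $\ell=2$. Apply Lemma 6.1 to the vectors $\gamma_i$, $i>j$, with $X_i=\langle\sigma_i\rangle_{j,n-2}^2$, $Y=\tanh^2(a\cdot\gamma_{j+1})$ and $t=q$.

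By (7) and Proposition 3.1, $\|X_{j+1}-Y\|\le\kappa N^{-1/2}$. The integral of $Y$ in $\gamma_{j+1}$ is $\psi(|a|^2)$. Since $s\mapsto\psi(s^2)$ is 2-Lipschitz, $\psi$ is 1-Lipschitz and $q=\psi(r)$,

$$|\psi(|a|^2)-q|\le2\big|\,|a|-\hat r_{j+2,n-2}^{1/2}\big|+|\hat r_{j+2,n-2}-r|.$$

Moreover, $\hat q_{j,n-2}$ differs from the average of the $X_i$ by at most $j/N$. Using (8), we obtain

$$\|\hat q_{j,n-2}-q\|\le\frac\kappa{N^{1/2}}+\frac jN+\|\hat r_{j+2,n-2}-r\|. \tag{18}$$

*Step 3: iteration.* Let $t_*=\lfloor M/2\rfloor$. Set $d_t=\|\hat r_{m+2t,M-2t}-r\|$ for $0\le t\le t_*$, and $d_{t_*+1}=0$. Then

$$d_t\le\frac\kappa{N^{1/2}}+K\frac{m+4t}N+\frac12d_{t+1},\qquad0\le t\le t_*.$$

For $t<t_*$, this follows from (17) and (18). For $t=t_*$, it follows from (14) and $r\le KM/N$. Summing with weights $2^{-t}$ gives

$$\|\hat r_{m,M}-r\|=d_0\le\kappa_mN^{-1/2}. \tag{19}$$

*Step 4: conclusion.* Now let $a$ be given by Lemma 3.2 for the system $(0,M)$ and $\ell=m$. Put $e=a/|a|$, or let $e$ be a fixed unit vector if $a=0$, and define

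$$z_i=e\cdot\gamma_i,\qquad i\le m.$$

Conditionally on $(\gamma_i)_{i>m}$, these are independent standard Gaussian variables. They are therefore independent standard Gaussian variables unconditionally, and they are independent of $a$.

Since $a\cdot\gamma_i=|a|z_i$ and $\tanh$ is 1-Lipschitz, (7), (8) and Proposition 3.1 give

$$\big\|\langle\sigma_i\rangle-\tanh(r^{1/2}z_i)\big\|\le\frac{\kappa_m}{N^{1/2}}+\big\|\,|a|-r^{1/2}\big\|\le\frac{\kappa_m}{N^{1/2}}+\big\|\hat r_{m,M}^{1/2}-r^{1/2}\big\|.$$

For $s\ge0$, the quantity $(s^{1/2}-r^{1/2})^2$ is at most $|s-r|$, and it is at most $(s-r)^2/r$ if $r>0$. By (19), the square of the last norm is thus at most $\kappa_m/\max(N^{1/2},rN)$. Since $\max(N^{1/2},rN)\le N$, this proves (3). □

## 7 Proof of Corollary 1.2

Let $u$ be a Borel function satisfying (H1). Set $\rho=1-N^{-2}$, $V(y)=\bar U(\rho y,\rho^2)$ and $\tilde u=\log V$. Then $|\tilde u|\le D$ and $|\tilde u'|+|\tilde u''|\le KN^2$. So Theorem 1.1 applies to $\tilde u$, with a universal $L^*$. We compare the two models.

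*Step 1: the parameters.* Since $\bar V(y,s)=\bar U(\rho y,\rho^2s)$, passing from $u$ to $\tilde u$ replaces $\varphi(s)$ by $\rho^2\varphi(\rho^2s)$. By (4), the new parameter $\tilde r$ satisfies $|\tilde r-r|\le K\alpha(N^{-2}+|\tilde r-r|)$. Hence $|\tilde r-r|\le N^{-2}$ and $|\tilde r^{1/2}-r^{1/2}|\le N^{-1}$.

*Step 2: the magnetizations.* Let $X,X'$ be jointly Gaussian standard variables with correlation $t$, and set $\Gamma(t)=\mathbf E[U(X)U(X')]$. Then

$$\mathbf E\big[(U-V)(X)\,(U-V)(X')\big]=\Gamma(t)-2\Gamma(\rho t)+\Gamma(\rho^2t).$$

This quantity is always bounded by $K$. For $|t|\le1/20$ it is bounded by $KN^{-4}$. Indeed, as a function of $\rho$ it vanishes together with its first derivative at $\rho=1$, and $|\Gamma'|+|\Gamma''|\le K$ on $[-1/20,1/20]$ by differentiation of the Gaussian density.

Now replace $U$ by $V$ in one output at a time. When treating output $k$, let $\langle\cdot\rangle_*$ be the Gibbs average built from the other $M-1$ outputs. It is independent of $g_k$. It also satisfies Lemma 2.2, whose proof used only the bound $D$. Introducing two replicas, we get

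$$\big\|\langle f\cdot(U-V)(S_k)\rangle_*\big\|^2\le KN^{-4}+Ke^{-N/2000}\le KN^{-4},\qquad f\in\{1,\sigma_i\}.$$

The magnetization is $\langle\sigma_iU(S_k)\rangle_*/\langle U(S_k)\rangle_*$ before the replacement, and the same ratio with $V$ afterwards. Both denominators are at least $e^{-D}$, so it moves by at most $KN^{-2}$ in $L^2$. After $M$ replacements it has moved by at most $K/N$.

By these two steps, (3) for $\tilde u$ implies (3) for $u$, with the same variables $z_i$ and a larger $\kappa_m$. □
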